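\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Sharp Variance Bounds for Buffer Selection in Continual Learning via Coverage and Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rehearsal-based Continual Learning (CL), the memory buffer is often a random subsample, so the model trained on it is random too. Gao et al. bounded the variance of this model in each local region, assuming that training is local and stable in Hausdorff distance. Their proof needs uniform sampling within the region. For small buffers, their bound grows linearly in the expected number $k$ of buffer samples in the region. Under the same two assumptions, we prove a bound for every sampling distribution, with an absolute constant. It depends only on how much sampling mass is isolated at each scale and on how the remaining mass is connected. It matches the worst-case variance up to a constant for every doubling distribution, and up to $\log^2N$ for every distribution in fixed dimension, where $N$ is the buffer size. These lower bounds hold, for example, for H\"older stability. For $\alpha$-H\"older stability and regular data in dimension $d$, the local term has exact order $k^{-2\alpha/d}$. This is smaller than $(\log k/k)^{2\alpha/d}$, the limit of arguments that use the Hausdorff distance between independent buffers. The main tool is a Poincar\'e inequality for moves that alter the whole buffer but displace it only slightly.
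\end{abstract}

\begin{IEEEkeywords}
Continual Learning, Coreset Selection, Hausdorff Stability, Poincar\'e Inequality
\end{IEEEkeywords}

\section{Introduction}
A network trained on a sequence of tasks tends to forget the earlier ones. Rehearsal counters this by storing a few old samples and replaying them \cite{er}. Choosing the samples by optimization is expensive \cite{borsos}, which makes it attractive to draw them at random from a well-designed distribution.

Gao et al. \cite{pdac} gave a theoretical basis for this approach. Their main result, Theorem IV.1 of \cite{pdac}, bounds the variance of the buffer-trained model in each region of the input space, and it motivates their selection method PDAC. To our knowledge it has not been improved since. It has three limitations. First, its proof treats the samples of a region as equally likely. Second, it charges the diameter of the whole region whenever two buffers differ there in a single sample. Third, it has an additive term, due to imperfect locality, that no buffer size reduces. No lower bound accompanies it.

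We ask how large the variance can really be under the assumptions of \cite{pdac}. A more careful comparison of two independent buffers does not answer this question. Their Hausdorff distance is set by the largest hole in either one, whereas on connected data \textbf{the variance is set by the radius at which a ball receives one buffer sample on average}. To prove this, we compare the buffer with a dependent copy, obtained by resampling all occupied neighborhoods at once and leaving the empty ones empty.

Our contributions are the following:
\begin{itemize}
\item We bound the local variance for every training set, sampling distribution and stability modulus. The constant does not depend on the dimension, the number of classes or the sample sizes (Theorem \ref{thm:upper}).
\item We prove a lower bound for each instance. It matches the upper bound for doubling distributions, and is within $\log^2N$ of it for all distributions in fixed dimension (Theorem \ref{thm:lower}).
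\item We obtain the exact rate for regular data and the allocation of the buffer that minimizes it (Corollary \ref{cor}).
\end{itemize}

\section{Related Works}
\subsection{Buffer Selection}
Replay buffers have been built by random sampling \cite{er}, by bilevel optimization \cite{borsos}, by sampling in proportion to an estimated density \cite{pdac}, and by density-weighted coverage \cite{cares}. We take the sampling model, the partition into regions and both assumptions from \cite{pdac}.

\subsection{Random Coverings and Concentration}
Reznikov and Saff \cite{rs} studied the covering radius of $N$ random points, which has order $(\log N/N)^{1/d}$ on regular $d$-dimensional sets. Aldous \cite{aldous} showed on general metric spaces that certain cover times can fluctuate much less than their mean. These results concern particular monotone statistics, while we must handle every Hausdorff-stable function. Closest in spirit is the work of Bobkov and Houdr\'e \cite{bh} on dimension-free concentration of product measures on $\mathbb R^n$ in the supremum distance.

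\subsection{Coalescing and Branching Particle Systems}
Resampling an edge of a graph, conditioned on its staying occupied, defines the coalescing and branching exclusion process. The process and its duality with the biased voter model go back to Schwartz \cite{schwartz}. Hartarsky, Martinelli and Toninelli \cite{hmt}, using \cite{cmrt}, showed that its relaxation time is bounded when the particle density is bounded below. Their Poincar\'e inequality sums over all edges, so applying it directly to a stable function costs the number of edges. Our Lemma \ref{lem:gap} is a parallel version with only two terms. Its proof uses this duality and a square-root potential like that of Morris and Peres \cite{mp}. Iterating a Poincar\'e inequality to control tails is an idea of Gromov and Milman \cite{gm}.

\section{Problem Formulation}
Fix a finite training set $\cS\subset\mathcal X\times\mathcal Y$ with $K\ge2$ classes and a probability mass $\pi$ on $\cS$. The buffer $\cM$ consists of $N\ge2$ independent draws from $\pi$. The sample space is partitioned into regions $\mathcal Z_i=\mathcal X_i\times\mathcal Y$ of diameter at most $m$.

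A \emph{dataset} is a finite multiset of elements of $\cS$. A \emph{learning rule} assigns to each dataset $A$ a predictor $f_A$ with values in the probability simplex of $\mathbb R^K$. In \cite{pdac}, $f_A$ is the softmax output of the model trained on $A$. For a random vector $Y$ we write $\Var Y=\E\|Y-\E Y\|_2^2$, the trace of its covariance. The quantity of interest is
\[
V_i=\E_{z\mid\mathcal Z_i}\Var_{\cM\mid\cS}f_{\cM}(x),\qquad z=(x,y).
\]
By \cite[Proposition IV.1]{pdac}, $\sum_iw_iV_i$ is the variance part of the mean squared error to the Bayes-optimal model, where $w_i=\PP(z\in\mathcal Z_i)$.

Samples are compared by an arbitrary pseudometric $\rho$ with values in $[0,\infty]$, such as the distance between inputs. Its Hausdorff distance is $h$, with $h(\emptyset,\emptyset)=0$ and $h(A,\emptyset)=\infty$ for $A\ne\emptyset$. Unless stated otherwise, $\lesssim$ hides an absolute constant. Table \ref{tab} lists the main symbols.

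\begin{table}[h]
\centering
\caption{Main Symbols}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\mathrm p_i$, $l_i$ & Sampling mass and number of samples of $\cS\cap\mathcal Z_i$\\
$O_i$ & The samples outside the region, $\cS\setminus\mathcal Z_i$\\
$G_t$, $B_t(z)$ & Neighborhood graph and ball at scale $t$\\
$H_t$, $L_t$ & Union of the heavy balls, and its complement\\
$\beta_O(t)$, $\Psi(O,b)$ & Defect weight at scale $t$, and its sum over scales\\
\bottomrule
\end{tabular}
\end{table}

\section{The Role of Coverage and Connectivity in Sample Selection}
Our question is: \textit{for given $\cS$, $\pi$ and $N$, how large can $V_i$ be for a local and stable learning rule?} We first reduce it to a question about stable set functions, then bound their variance from both sides, and finally draw consequences for selection. The proofs are in the Appendix.

\subsection{Decomposition of a Local and Stable Rule}
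\begin{assumption}\label{a1}
For every dataset $A$, every $i$ and every $x\in\mathcal X_i$, we have $\|f_A(x)-f_{A\cap\mathcal Z_i}(x)\|_2\le\gamma$.
\end{assumption}

\begin{assumption}\label{a2}
For all datasets $A,B$ and all $x$, we have $\|f_A(x)-f_B(x)\|_2\le\phi(h(A,B))$. Here $\phi\ge0$ is nondecreasing and bounded, $u_0=\phi(0)$ and $u=\phi(\infty)=\sup\phi$.
\end{assumption}

The simplex has diameter $\sqrt2$, so we take $u\le\sqrt2$ without loss of generality. Let $V_i^*$ be the supremum of $V_i$ over all rules that satisfy both assumptions.

For a set $O\subset\cS$ of \emph{anchors}, call a vector-valued function $F$ on datasets \emph{$O$-stable} if
\[
\|F(A)-F(B)\|_2\le\phi\big(h(A\cup O,B\cup O)\big)\quad\text{for all }A,B.
\]
The \emph{diameter} of $F$ is the diameter of its range.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1} and \ref{a2}, for each $x\in\mathcal X_i$ we can write $f_A(x)=F_1(A)+4F_2(A)$, where
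\begin{itemize}
\item $F_1$ is $O_i$-stable with diameter at most $u$;
\item $F_2$ is $\emptyset$-stable with diameter at most $\min(\gamma,u)$.
\end{itemize}
Conversely, if $u_0=0$, every real function $g$ of either type satisfies $V_i^*\ge\frac14\Var g(\cM)$.
\end{proposition}

\noindent\textbf{Remark.} The function $F_2$ is the error of locality. It is stable as well as small, and this is what allows its variance to fall below $\gamma^2$.

\subsection{The Order of the Variance in Local Regions}
We first recall the bound to be improved. Put $q=(1-\mathrm p_i)^N$, $\bar q=(1-\mathrm p_i/l_i)^N$ and $\chi(s)=s(s+2\gamma)$. For $l_i\ge1$, Theorem IV.1 of \cite{pdac} can be rearranged as
\begin{equation}\label{eq:old}
V_i\le4\gamma^2+2q(1-q)\chi(u)+(1-q)^2\chi(u_0)+2l_i(1-\bar q)(\bar q-q)\big[\chi(\phi(m))-\chi(u_0)\big].
\end{equation}

Our bound uses the geometry of $\pi$ at each scale $t>0$. Let $G_t$ be the graph on $\cS$ that joins $z$ and $z'$ when $\phi(\rho(z,z'))\le t$. The \emph{ball} $B_t(z)$ consists of $z$ and its neighbors. Given anchors $O$, we use three notions.
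\begin{itemize}
\item The ball $B_t(z)$ is \emph{heavy} if $N\pi(B_t(z))\ge1$ or $z\in O$. The union of all heavy balls is $H_t$.
\item The points of $L_t=\cS\setminus H_t$ are \emph{stray}.
\item A \emph{cluster} is a connected component of the subgraph of $G_t$ induced on $H_t$. It is \emph{free} if it contains no anchor.
\end{itemize}
A dataset has a \emph{defect} at scale $t$ if it contains a stray point or misses a free cluster. The probability that $\cM$ has a defect is at most
\[
\beta_O(t)=\min\Big\{1,\ N\pi(L_t)+\sum_{\cC\text{ free}}(1-\pi(\cC))^N\Big\}.
\]
All sums over scales run over the dyadic numbers $t\in2^{\mathbb Z}$. Define
\[
\Psi(O,b)=\sum_{t<b}t^2\beta_O(t),\qquad \Psi_i=\Psi(O_i,u)+\Psi\big(\emptyset,\min(\gamma,u)\big).
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumptions \ref{a1} and \ref{a2}, for every $\cS$, $\rho$, $\pi$ and $N\ge2$ and every region,
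\begin{equation}\label{eq:new}
V_i\le C\,(u_0^2+\Psi_i).
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} Suppose that at some scale $t\ge u_0$ the graph $G_t$ is connected and every ball has mass at least $1/N$. Then there are no defects at scale $t$ or above, and $V_i\lesssim t^2$. There is no factor for the number of balls, although a constant fraction of them may be empty. We make four comparisons with \eqref{eq:old}.
\begin{enumerate}
\item The term $4\gamma^2$ is replaced by $\Psi(\emptyset,\min(\gamma,u))$. This is at most $\frac43\gamma^2$, and also at most $\frac43t^2$ in the situation just described.
\item Although \eqref{eq:old} is stated for general $\pi$, it needs uniformity within the region. Let $\gamma=u_0=0$, and let the region hold two samples $z,z'$ of masses $1/N$ and $1/2-1/N$. Suppose $z$ is at distance at least $r$ from all other samples, with $\phi(r)>0$. The right side of \eqref{eq:old} is exponentially small in $N$. Yet Proposition \ref{prop}, applied to $g(A)=\phi(r)\mathbf 1\{z\in A\}$, gives $V_i^*\gtrsim\phi(r)^2$.
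\item We have not optimized $C$. For small instances one can also use the elementary bound $V_i\le2\gamma^2+D_i$, where
\[
D_i=\E\big[\phi(h(\cM\cap\mathcal Z_i,\cM'\cap\mathcal Z_i))^2\,\mathbf 1\{\cM\cup\cM'\text{ meets }\mathcal Z_i\}\big]
\]
and $\cM'$ is an independent buffer. It follows from Assumption \ref{a1} and the identity $2\Var Y=\E\|Y-Y'\|_2^2$. For $\pi$ uniform in the region, the union bound of \cite{pdac} shows that $D_i$ is at most the right side of \eqref{eq:old} at $\gamma=0$. So the smaller of our two bounds never exceeds \eqref{eq:old}.
\item We read Assumption \ref{a1} as holding for buffers of all sizes. If it is granted only for size $N$, we still have $V_i\le2\gamma^2+C(u_0^2+\Psi(O_i,u))$, with $\Psi$ computed after setting the distances between $\mathcal Z_i$ and its complement to infinity. Indeed, $A\mapsto f_{A\cap\mathcal Z_i}(x)$ is then $O_i$-stable, so \eqref{eq:key} below applies.
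\end{enumerate}

The next theorem shows that $\Psi_i$ is the right quantity on each instance.

\begin{theorem}\label{thm:lower}
Let $\phi$ be subadditive with $\phi(0)=0$, and let $\kappa\ge1$.

(a) Suppose that $\pi(B_t(z))\le\kappa\,\pi(B_{t/4}(z))$ whenever $t<u$ and $N\pi(B_t(z))<1$. Then
\[
\Psi_i/\kappa\lesssim V_i^*\lesssim\Psi_i.
\]

(b) Suppose that, for $2t<u$, no ball $B_{2t}(z)$ contains more than $\kappa$ points that are pairwise nonadjacent in $G_t$. Then, for every $\pi$,
\[
\Psi_i/(\kappa\log^2N)\lesssim V_i^*\lesssim\Psi_i.
\]
\end{theorem}

\noindent\textbf{Remark.} Take inputs in $\mathbb R^d$ and $\phi(r)=\min(\Lambda r^\alpha,u)$ with $0<\alpha\le1$. Then (a) covers every doubling $\pi$, and comparing volumes shows that (b) always applies, with $\kappa=(1+2^{1+1/\alpha})^d$. A rule can be chosen separately on each $\mathcal X_i$, so the worst overall variance is exactly $\sum_iw_iV_i^*$. The lower bounds concern all rules allowed by the assumptions. A particular network may do better.

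The two theorems give our first conclusion: (\textbf{C1}) \textbf{the worst-case variance comes from stray samples that may enter the buffer and from clusters that may be missed entirely. Holes inside a connected, well-covered cluster cost only a constant factor.}

\subsection{Consequences for Density-Aware Selection}
Let $\mathcal X\subset\mathbb R^d$ be a cube divided into cubes $\mathcal X_i$ of side $m$, and let $\rho$ be the supremum distance between inputs. Let $\phi(r)=\min(\Lambda r^\alpha,u)$ with $0<\alpha\le1$ and $\Lambda m^\alpha\le u$. Put
\[
r_i=m(N\mathrm p_i)^{-1/d},\qquad \varepsilon_i=\phi(m)(N\mathrm p_i)^{-\alpha/d}.
\]
Call $\pi$ \emph{$a$-regular} if, for all $i$, every open axis-parallel cube in $\mathcal X_i$ of side $r\ge r_i$ has mass between $a^{-1}\mathrm p_i(r/m)^d$ and $a\,\mathrm p_i(r/m)^d$. Nothing is required below the spacing $r_i$ of the buffer.

\begin{corollary}\label{cor}
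There is $N_0=N_0(a,d)$ such that, if $\pi$ is $a$-regular and $N\mathrm p_j\ge N_0$ for all $j$, then
\[
V_i^*\asymp\varepsilon_i^2+\min\big(\gamma,\max_j\varepsilon_j\big)^2,
\qquad\text{whereas}\qquad D_i\gtrsim\varepsilon_i^2\big(\log (N\mathrm p_i)\big)^{2\alpha/d}.
\]
The implied constants depend only on $a$ and $d$.
\end{corollary}

\noindent\textbf{Remark.} Let $\gamma=0$ and $k=N\mathrm p_i$, and consider the small-buffer regime $1\ll k\ll l_i$. In units of $\phi(m)^2$, the bound \eqref{eq:old} is about $2k$. Evaluating $D_i$ exactly would give at best $(\log k/k)^{2\alpha/d}$. The true order is $k^{-2\alpha/d}$.

When $\gamma\le\min_j\varepsilon_j$, the worst overall variance has order $\phi(m)^2N^{-s}\sum_iw_i\mathrm p_i^{-s}$, where $s=2\alpha/d$. By H\"older's inequality this expression is smallest for $\mathrm p_i\propto w_i^{d/(d+2\alpha)}$, an exponent familiar from quantization theory \cite{gl}. Along the family $\mathrm p_i\propto w_i^{\theta}$ it is log-convex in $\theta$, hence nondecreasing for $\theta\ge d/(d+2\alpha)$. Since $\cS$ already follows the data density, uniform resampling corresponds roughly to $\theta=1$, and resampling in proportion to the density corresponds to $\theta=2$.

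This gives our second conclusion: (\textbf{C2}) \textbf{for a sufficiently local rule and a buffer that reaches every region, the worst-case rate is minimized by giving dense regions more samples, but less than their proportional share.} This does not contradict the experiments of \cite{pdac}, which measure the total error of specific networks.

\section{Conclusion and Future Works}
We have bounded the variance of local and Hausdorff-stable rules under arbitrary resampling, and determined its worst-case order for doubling distributions. Our results are theoretical and do not address the bias. Two natural next steps are to close the $\log^2N$ gap for distributions that are not doubling, and to treat sampling without replacement.

\appendix

\section*{Proof of Proposition \ref{prop}}
Put $F_1(A)=f_{A\cup O_i}(x)$ and $F_2(A)=(f_A(x)-F_1(A))/4$. Assumption \ref{a2} gives the claims about $F_1$. The datasets $A$ and $A\cup O_i$ have the same part in $\mathcal Z_i$, so Assumption \ref{a1} gives $\|F_2\|\le\gamma/2$. Since $h(A\cup O_i,B\cup O_i)\le h(A,B)$, we also have $\|F_2(A)-F_2(B)\|\le\phi(h(A,B))/2$. These two inequalities give the claims about $F_2$.

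For the converse, $g/2$ ranges over an interval of length at most $\sqrt2/2$. Embed this interval isometrically in the open simplex. Let $f_A(x)$ be the image of $g(A)/2$ for $x\in\mathcal X_i$, and a fixed vector for other $x$. Assumption \ref{a2} holds, and $V_i=\frac14\Var g(\cM)$. If $g$ is $O_i$-stable, then $g(A)=g(A\cap\mathcal Z_i)$ because $u_0=0$. If $g$ is of the second type, its diameter is at most $\gamma$. In both cases Assumption \ref{a1} holds. \hfill$\square$

\section*{Relevant Lemmas and Proofs}
Fix anchors $O$. A \emph{step} at scale $t$ follows an edge of $G_t$ or stays in place. Two datasets $A,B$ are \emph{$k$-close} at scale $t$ if every point of $A\cup O$ is within $k$ steps of $B\cup O$, and vice versa.

We use two elementary facts. For disjoint sets, the events that $\cM$ misses them are pairwise negatively correlated, because $1-x-y\le(1-x)(1-y)$. Also, by the Cauchy--Schwarz inequality, every real random variable $Y$ satisfies
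\begin{equation}\label{eq:zero}
\Var Y\ge\PP(Y=0)\,\E Y^2.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $F$ be $O$-stable, $t\ge u_0$ and $k\ge1$. If $A$ and $B$ are $k$-close at scale $t$, then $\|F(A)-F(B)\|\le kt$.
\end{lemma}
\textit{Proof:} Choose walks of exactly $k$ steps whose starting points form $A\cup O$ and whose endpoints form $B\cup O$. Let $A_0=A$ and $A_k=B$. For $0<j<k$, let $A_j$ be the set of positions after $j$ steps. Then $\phi(h(A_j\cup O,A_{j+1}\cup O))\le t$ for every $j$. Sum over $j$. \hfill$\square$

\begin{lemma}\label{lem:cells}
The set $H_t$ can be partitioned into at most $N$ \emph{ordinary cells} and, if $O\ne\emptyset$, one \emph{root cell} containing $O$, with the following properties.
\begin{enumerate}
\item Each ordinary cell lies in one cluster and has mass at least $1/N$. Any two of its points are within $6$ steps.
\item Each point of the root cell is within $2$ steps of $O$, through $H_t$.
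\item Any two points of a free cluster are within $8N$ steps. Each point of any other cluster is within $8N$ steps of $O$.
\end{enumerate}
\end{lemma}
\textit{Proof:} Take a maximal family of disjoint heavy balls that avoid $O$. Each has mass at least $1/N$, so there are at most $N$ of them. Call these balls, and the set $O$ if it is nonempty, the seeds. By maximality every heavy ball meets a seed, so every point of $H_t$ is within two steps of a seed through $H_t$. Assign each point to a nearest seed in the graph induced on $H_t$. This gives 1) and 2).

Join two cells when an edge of $G_t$ connects them. A simple path of cells visits at most $N$ ordinary cells, and crossing one and leaving it takes at most $7$ steps. Since $7N+2\le8N$, 3) follows. \hfill$\square$

Let $\Pi$ be the Poisson process on $\cS$ with intensity $N\pi$. Let $E_t$ be the set of datasets with no defect at scale $t$, and let $\nu_t$ be the law of $\Pi$ conditioned on $E_t$.

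\begin{lemma}\label{lem:gap}
There are two finite partitions $\mathcal F_0,\mathcal F_1$ of $E_t$ such that datasets in the same part are $20$-close at scale $t$, and every bounded vector-valued $G$ satisfies
\[
\Var_{\nu_t}G\le9\sum_{j=0,1}\E_{\nu_t}\Var_{\nu_t}(G\mid\mathcal F_j).
\]
\end{lemma}
\textit{Proof:} \emph{The partitions.} The graph of cells has one component for each free cluster, and one containing the root cell if there is one. Choose a rooted spanning tree of each component, using the root cell as the root of its own tree.

For $j\in\{0,1\}$, form a \emph{$j$-group} from each cell of depth $\equiv j\pmod2$ together with its children. For $j=1$, each tree root forms a group by itself. The $j$-groups partition the cells, and each tree edge lies inside a group for one value of $j$.

An ordinary cell is \emph{occupied} if the dataset meets it, and the root cell is always occupied. A group is occupied if one of its cells is. Let $\mathcal F_j$ record which $j$-groups are occupied. In a group of ordinary cells, any two points are within $6+1+6+1+6=20$ steps. In the group containing the root cell, every point is within $9$ steps of $O$. This proves the claim about closeness.

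\emph{Duality.} Let $\omega$ be the set of occupied cells. For a set $D$ of cells, let $e_D$ indicate that no cell of $D$ is occupied. Let $y(D)$ be the probability of this event for the unconditioned process. Then $y$ is multiplicative over cells, is at most $e^{-1}$ on an ordinary cell, and is $0$ on the root cell.

Under $\nu_t$, the law of $\omega$ is a product law conditioned on each tree having an occupied cell. This condition depends only on which $j$-groups are occupied. Hence, given $\mathcal F_j$, the groups are independent, and an occupied group has its product law conditioned on being occupied. It follows that
\[
\E_{\nu_t}[e_D\mid\mathcal F_j]=\prod_{j\text{-groups }\Gamma}(1-a_\Gamma+a_\Gamma e_\Gamma),
\qquad a_\Gamma=\frac{1-y(D\cap\Gamma)}{1-y(\Gamma)}\in[0,1].
\]
Let $P$ be the average of the two conditional expectations, acting on functions of $\omega$. Define a random set $D'$ by choosing $j$ uniformly and then including each $j$-group $\Gamma$ independently with probability $a_\Gamma$. Expanding the product gives
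\begin{equation}\label{eq:dual}
Pe_D=\mathbf E\,e_{D'},
\end{equation}
where $\mathbf E$ averages over $D'$.

\emph{Contraction.} Call $D$ \emph{trivial} if it is empty, contains the root cell, or contains a whole tree. In that case $e_D$ is constant on $E_t$. Let $D$ be nontrivial and put $\psi=\sqrt y$, so that $\psi(D)>0$. For a group $\Gamma$, write $v=\psi(D\cap\Gamma)$ and $v'=\psi(\Gamma\setminus D)$. Then
\[
1-a_\Gamma+a_\Gamma\psi(\Gamma)=1-\frac{1-v^2}{1+vv'}=v\cdot\frac{v+v'}{1+vv'}.
\]
The last fraction is at most $1$ and is nondecreasing in $v,v'\in[0,1]$. If $D\cap\Gamma$ and $\Gamma\setminus D$ are both nonempty, then $v,v'\le e^{-1/2}$, and the fraction is at most $1/\cosh(1/2)<8/9$. Some tree edge has exactly one end in $D$, so this happens for at least one value of $j$. Multiplying over groups and averaging over $j$, we obtain
\[
\mathbf E\,\psi(D')\le\tfrac{17}{18}\,\psi(D).
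\]

Iterate $D\mapsto D'$, and stop when the set becomes trivial. There are finitely many nontrivial sets, and $\psi$ is positive on them. So the probability of not having stopped after $n$ rounds is $O((17/18)^n)$, with a constant that may depend on the instance. By \eqref{eq:dual}, $P^ne_D$ is within $O((17/18)^n)$ of a constant function. The functions $e_D$ span all functions of $\omega$. Therefore every nonconstant eigenfunction of $P$ has eigenvalue at most $17/18$. As $P$ is self-adjoint, every function $g$ of $\omega$ satisfies
\[
\Var g\le18\langle g,(I-P)g\rangle=9\sum_j\E\Var(g\mid\mathcal F_j).
\]
Apply this to each coordinate of $g=\E[G\mid\omega]$. The lemma follows, because passing from $g$ to $G$ adds the same quantity $\E\Var(G\mid\omega)$ to $\Var g$ and to each $\E\Var(g\mid\mathcal F_j)$. \hfill$\square$

\section*{Proof of Theorem \ref{thm:upper}}
By Proposition \ref{prop}, it suffices to show that every $O$-stable $F$ of diameter at most $b$ satisfies
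\begin{equation}\label{eq:key}
\Var F(\cM)\lesssim u_0^2+\Psi(O,b).
\end{equation}
Write $\beta=\beta_O$. Take any $\sigma>0$ with $\sigma^2\ge u_0^2+\Psi(O,b)$, and let $t_0$ be the dyadic number in $[10\sigma,20\sigma)$. For dyadic $t$ with $t_0\le t<b$,
\begin{equation}\label{eq:small}
\beta(t)\le\sigma^2/t^2\le0.01,
\end{equation}
so the minimum with $1$ in the definition of $\beta(t)$ is inactive. We prove $\Var F(\cM)\lesssim\sigma^2$ in three steps.

\medskip
\noindent\textit{Step 1: reduction to $b\lesssim N^2\sigma$.} Let $J$ be the power of two in $[N,2N)$, and put $R=69J^2t_0$. There is nothing to do if $b\le R$, so assume $b>R$. Take a dyadic $t$ with $Jt_0\le t<b$, and put $s=t/J$. We claim that
\begin{equation}\label{eq:crude}
\|F(\cM)-F(H_s)\|\le23t
\end{equation}
whenever $\cM\in E_t$ and $\cM$ misses at most one free cluster at scale $s$.

We have $O\subset H_s\subset H_t$. By \eqref{eq:small}, $\pi(L_s)<1/N$, so every heavy ball at scale $t$ meets $H_s$. Thus every point of $H_t$ is within two steps of $H_s$ at scale $t$. Let $U$ be the union of the clusters at scale $s$ that meet $\cM\cup O$. By Lemmas \ref{lem:chain} and \ref{lem:cells}, adding $U$ to $\cM$ changes $F$ by at most $8Ns\le8t$.

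Suppose that a cluster $\cC$ is missed, so that $H_s=U\cup\cC$. Since $\cM\in E_t$, some path of $G_t$ inside $H_t$ leads from $\cC$ to $\cM\cup O$. Consider its last vertex that is within two steps of $\cC$. Either this vertex is the endpoint, or the next vertex is within two steps of $U$. In both cases some $z\in\cC$ is within five steps of $\cM\cup U$ at scale $t$. Adding $z$ costs at most $5t$, and adding the rest of $\cC$ costs at most $8Ns\le8t$.

We have now reached $\cM\cup H_s$. Since $\cM\subset H_t$, passing to $H_s$ costs at most $2t$. This proves \eqref{eq:crude}.

By negative correlation, \eqref{eq:crude} fails with probability at most $\beta(t)+\beta(s)^2<1/2$. So some buffer satisfies it both for $t$ and for $Jt_0$, and this gives $\|F(H_s)-F(H_{t_0})\|\le46t$. With $X_0=\|F(\cM)-F(H_{t_0})\|$, we obtain
\[
\PP(X_0>69t)\le\beta(t)+\beta(t/J)^2.
\]
For $t\ge b$ this probability is zero. For $J^2t_0\le t<b$, \eqref{eq:small} gives $\beta(s)\le J^{-2}$, and hence $t^2\beta(s)^2\le s^2\beta(s)$. Therefore
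\[
\E(X_0-R)_+^2\le\sum_{t\ge J^2t_0}(138t)^2\,\PP(X_0>69t)\lesssim\sigma^2.
\]
Let $\bar F$ be the projection of $F$ onto the Euclidean ball of radius $R$ about $F(H_{t_0})$. It is $O$-stable, and $\Var F(\cM)\le2\Var\bar F(\cM)+2\E(X_0-R)_+^2$. We may thus replace $F$ by $\bar F$ and $b$ by $\min(b,2R)$, which does not increase $\Psi(O,b)$.

From now on $b\lesssim N^2\sigma$. Since $\Var F(\cM)\le b^2$, we may also assume that $t_0<b$ and that $N$ exceeds a large absolute constant.

\medskip
\noindent\textit{Step 2: the Poisson buffer.} Let $\tilde\beta(t)=\PP(\Pi\notin E_t)$. If $x\le1/(2\sqrt N)$, then $e^{-Nx}\le2(1-x)^N$. There are at most $N$ free clusters, so $\tilde\beta(t)\le2\beta(t)+Ne^{-\sqrt N/2}$ for $t_0\le t<b$. As $b\lesssim N^2\sigma$ and $N$ is large,
\begin{equation}\label{eq:poi}
\sum_{t_0\le t<b}t^2\tilde\beta(t)\le3\sigma^2.
\end{equation}
In particular, $\tilde\beta(t)\le0.03$ in this range.

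Put $c=\E_{\nu_{t_0}}F$, $X=\|F(\Pi)-c\|$ and $T(t)=\PP(X>1024t)$. Lemmas \ref{lem:chain} and \ref{lem:gap} give $\Var_{\nu_{t_0}}F\le18\cdot\frac12(20t_0)^2=3600t_0^2$. By Chebyshev's inequality, $T(t)\le0.04$ for all $t\ge t_0$.

Fix $t_0\le t<b$, and let $G=\min\{(X-1024t)_+,1024t\}$. Then $\nu_t(G=0)\ge1/2$. Within a part of $\mathcal F_j$, the function $G$ varies by at most $20t$. Comparing two conditionally independent copies therefore gives $\E_{\nu_t}\Var_{\nu_t}(G\mid\mathcal F_j)\le400t^2\nu_t(G>0)$. By \eqref{eq:zero} and Lemma \ref{lem:gap},
\[
\tfrac12(1024t)^2\,\nu_t(X>2048t)\le\Var_{\nu_t}G\le7200t^2\,\nu_t(X>1024t).
\]
Hence $T(2t)\le\tilde\beta(t)+T(t)/8$. For $t\ge b$ we have $T(2t)=0$, because $X\le b$. By \eqref{eq:poi}, the finite sum $\Sigma=\sum_{t\ge t_0}t^2T(t)$ satisfies
\[
\Sigma\le t_0^2+4\sum_{t\ge t_0}t^2T(2t)\le t_0^2+12\sigma^2+\Sigma/2.
\]
Consequently $\E X^2\lesssim t_0^2+\Sigma\lesssim\sigma^2$.

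\medskip
\noindent\textit{Step 3: exactly $N$ draws.} The buffer $\cM$ has the law of $\Pi$ given $|\Pi|=N$. By Stirling's formula this event has probability at least $1/(3\sqrt N)$. To avoid losing a factor $\sqrt N$, we show that many points of $\Pi$ have little effect on $F$.

Use the cells at scale $t_0$, and mark each point of $\Pi$ \emph{early} or \emph{late} by a fair coin. Call a late point \emph{redundant} if it lies in the root cell or in a cell that has an early point. Let $\Pi^\circ$ be $\Pi$ without its redundant points. Lemma \ref{lem:chain} gives $\|F(\Pi)-F(\Pi^\circ)\|\le6t_0$. So $Y=\|F(\Pi^\circ)-c\|^2$ satisfies $\E Y\lesssim\sigma^2$, and also $Y\le b^2$.

For an ordinary cell $Q$, put $\lambda_Q=N\pi(Q)\ge1$. Let $Z$ be the sum of $\lambda_Q$ over the ordinary cells with no early point. Then
\[
\E e^{Z/4}=\prod_Q\big(1+e^{-\lambda_Q/4}(1-e^{-\lambda_Q/4})\big)\le\exp\big(e^{-1/4}N/4\big),
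\]
and Markov's inequality gives $\PP(Z>0.9N)\le e^{-0.03N}$.

Given the early points and $\Pi^\circ$, the number of redundant points is Poisson with mean $\mu=(N-N\pi(L_{t_0})-Z)/2$. If $Z\le0.9N$, then $\mu\ge N/40$ by \eqref{eq:small}. Every atom of a Poisson law with mean $\mu$ is at most $\mu^{-1/2}$. Therefore
\[
\E\big[Y\,\big|\,|\Pi|=N\big]\le3\sqrt N\Big(\sqrt{40/N}\;\E Y+b^2e^{-0.03N}\Big)\lesssim\sigma^2,
\]
where we used $b\lesssim N^2\sigma$. Finally,
\[
\Var F(\cM)\le\E\|F(\cM)-c\|^2\le2\,\E\big[Y\,\big|\,|\Pi|=N\big]+72t_0^2\lesssim\sigma^2.
\]
This proves \eqref{eq:key}. \hfill$\square$

\section*{Proof of Theorem \ref{thm:lower}}
The upper bounds are Theorem \ref{thm:upper}. Fix $O$ and $b\le u$, and let $W$ be the supremum of $\Var g(\cM)$ over $O$-stable functions $g$ with values in $[0,b]$. Put $\eta=1/4$ in case (a). In case (b), put $n=\lceil\log_2N\rceil$ and $\eta=1/(n+2)$. By Proposition \ref{prop}, it suffices to prove $\Psi(O,b)\lesssim\kappa W/\eta^2$.

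By subadditivity, $\phi\circ\rho$ is a pseudometric on samples, and $\Delta(A,B)=\phi(h(A\cup O,B\cup O))$ is a pseudometric on datasets. A function is $O$-stable exactly when it is $1$-Lipschitz for $\Delta$.

\medskip
\noindent\textit{Step 1: one scale.} Let $t<b$ and $\beta=\beta_O(t)>0$. We construct families $\mathcal A_t,\mathcal B_t$ of buffers such that
\begin{equation}\label{eq:sep}
\PP(\cM\in\mathcal A_t)\ge\frac{\beta}{20\kappa},\qquad
\PP(\cM\in\mathcal B_t)\ge\frac14,\qquad
\Delta(\mathcal A_t,\mathcal B_t)\ge\eta t,
\end{equation}
where the distance between families is the least distance between their members.

\emph{Few stray points: $N\pi(L_t)<\beta/10$.} Each free cluster is missed with probability at most $1/e$, and these probabilities sum to at least $0.9\beta$. So we can choose free clusters whose probabilities have a sum $\mu\in[\beta/3,0.71]$. Let $\mathcal B_t$ consist of the buffers that meet all chosen clusters. Its probability is at least $0.29$. Let $\mathcal A_t$ consist of the buffers that miss a chosen cluster and contain no stray point. By Bonferroni's inequality and negative correlation, its probability is at least $\mu-\mu^2/2-\beta/10\ge\beta/10$. No edge of $G_t$ joins a cluster to the rest of $H_t$, so the two families are at distance at least $t$.

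\emph{Many stray points: $N\pi(L_t)\ge\beta/10$.} It suffices to find sets $D\subset D^+\subset\cS\setminus O$ such that $D^+$ contains $B_{\eta t}(z)$ for all $z\in D$, and
\begin{equation}\label{eq:pair}
N\pi(D)\ge\beta/(10\kappa),\qquad N\pi(D^+)\le1.
\end{equation}
Indeed, let $\mathcal A_t$ be the buffers that meet $D$, and $\mathcal B_t$ those that miss $D^+$. Then \eqref{eq:sep} follows from $1-e^{-x}\ge x/2$ on $[0,1]$ and $(1-1/N)^N\ge1/4$.

In turn, it suffices to find pairs $(D_j,D_j^+)$ with the same inclusions and with disjoint $D_j$, such that
\begin{equation}\label{eq:family}
N\pi(D_j^+)<1,\qquad\pi(D_j^+)\le4\kappa\,\pi(D_j),\qquad N\sum_j\pi(D_j)\ge\frac{\beta}{10\kappa}.
\end{equation}
If $N\sum_j\pi(D_j^+)\le1$, take the unions over all $j$. Otherwise take the unions over a subfamily for which this sum lies in $[1/2,1]$, so that $N\pi(D)\ge1/(8\kappa)$. In both cases \eqref{eq:pair} holds. To construct the pairs, note that for a stray point $z$ the ball $B_t(z)$ has mass below $1/N$ and avoids $O$.

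In case (a), take a maximal set of stray points $z_j$ whose balls $D_j^+=B_{t/2}(z_j)$ are disjoint, and put $D_j=B_{t/4}(z_j)$. The balls $B_t(z_j)$ cover $L_t$, and $\pi(B_t(z_j))\le\kappa\pi(D_j)$. This gives \eqref{eq:family}.

In case (b), put $\delta=\eta t$, $L^0=L_t$ and $L^{k+1}=\bigcup_{z\in L^k}B_\delta(z)$. If $N\pi(L^1)\le1$, then $(L^0,L^1)$ satisfies \eqref{eq:pair}. Otherwise $\pi(L^{k+1})\le2\pi(L^k)$ for some $1\le k\le n$, since the total mass is $1$. Choose a maximal set of points $z_j\in L^k$ that are pairwise nonadjacent in $G_\delta$. Partition $L^k$ into sets $D_j\subset B_\delta(z_j)$, and put $D_j^+=\bigcup_{z\in D_j}B_\delta(z)$.

Since $(k+2)\delta\le t$, each $D_j^+$ lies in the ball $B_t(z)$ of a stray point $z$. Moreover $D_j^+\subset B_{2\delta}(z_j)\cap L^{k+1}$, so by hypothesis no point lies in more than $\kappa$ of these sets. Thus $\sum_j\pi(D_j^+)\le2\kappa\pi(L^k)$. Discard the indices with $\pi(D_j^+)>4\kappa\pi(D_j)$. The remaining $D_j$ have total mass at least $\pi(L^k)/2\ge1/(2N)$, which gives \eqref{eq:family}.

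\medskip
\noindent\textit{Step 2: all scales together.} Put $g_t=(\eta t/2-\Delta(\cdot,\mathcal A_t))_+$. The stable function $\min\{\Delta(\cdot,\mathcal A_t),\eta t\}$ equals $\eta t$ on $\mathcal B_t$ and is below $\eta t/2$ where $g_t>0$. Comparing two independent buffers gives
\[
W\ge\tfrac14(\eta t/2)^2\,\PP(g_t(\cM)>0).
\]
Let $\mathcal T$ be the set of dyadic $t<b$ with $\beta_O(t)>0$ and $(\eta t)^2>64W$. The other scales contribute at most $\frac43\cdot64W/\eta^2$ to $\Psi(O,b)$, so we may assume that $\mathcal T\neq\emptyset$. The function $g=\sup_{t\in\mathcal T}g_t$ is $O$-stable with values in $[0,b]$, and
\[
\PP(g(\cM)>0)\le\sum_{t\in\mathcal T}\frac{16W}{(\eta t)^2}\le\frac13.
\]
We have $g\ge\eta t/2$ on $\mathcal A_t$, and $\sum_t(\eta t/2)^2\mathbf 1\{g\ge\eta t/2\}\le\frac43g^2$. By \eqref{eq:zero} and \eqref{eq:sep},
\[
W\ge\frac23\,\E g(\cM)^2\ge\frac{\eta^2}{160\kappa}\sum_{t\in\mathcal T}t^2\beta_O(t).
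\]
Hence $\Psi(O,b)\lesssim\kappa W/\eta^2$. \hfill$\square$

\section*{Proof of Corollary \ref{cor}}
In this proof, constants depend on $a$ and $d$, and $N_0$ is large in terms of them.

\emph{Upper bound.} Put $r=a^{1/d}r_i\le m$. Every point of $\mathcal X_i$ lies in the closure of a subcube of side $r$, and this subcube has mass at least $1/N$. Let $t\ge\phi(3r)$. Then every sample of the region has a heavy ball. These samples are also connected in $G_t$: follow the segment between two of them in increments of at most $r$, and choose a sample of the region within distance $r$ of each stop.

Hence $\beta_{O_i}(t)\le(1-\mathrm p_i)^N$. If also $t\ge\phi(2m)$, then $\beta_{O_i}(t)=0$, because either a neighboring region supplies an anchor or $\mathrm p_i=1$. So
\[
\Psi(O_i,u)\lesssim\phi(3r)^2+\phi(2m)^2e^{-N\mathrm p_i}\lesssim\varepsilon_i^2.
\]
Now apply the same argument to all of $\mathcal X$, with $r=a^{1/d}\max_jr_j$. For $t\ge\phi(3r)$, the set $\cS$ is a single cluster of mass $1$, so $\beta_\emptyset(t)=0$. Thus $\Psi(\emptyset,\min(\gamma,u))\lesssim\min(\gamma,\max_j\varepsilon_j)^2$, and Theorem \ref{thm:upper} gives the upper bound.

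\emph{Lower bound.} Let $D$ be the set of samples in the central open cube of side $r_j$ in $\mathcal X_j$. For $b\le\varepsilon_j=\phi(r_j)$, put $g(A)=\min\{\phi(\rho(D,A)),b\}$, where $\rho(D,A)$ is the least distance between the two sets. Samples outside the concentric cube of side $3r_j$ do not affect $g$, so $g$ is both $O_j$-stable and $\emptyset$-stable. By regularity, $g(\cM)=0$ with probability at least $1-e^{-1/a}$, and $g(\cM)=b$ with probability at least $\exp(-2\cdot3^da)$. Hence $\Var g(\cM)\gtrsim b^2$.

Apply Proposition \ref{prop} twice. First take $j=i$ and $b=\varepsilon_i$. Then take $j$ maximizing $\varepsilon_j$ and $b=\min(\gamma,\varepsilon_j)$. Together these give the lower bound on $V_i^*$.

\emph{Independent buffers.} Put $k=N\mathrm p_i$ and $r=r_i(\log k/(4a))^{1/d}$, so that $2r_i\le r\le m$. The cube $\mathcal X_i$ contains at least a constant times $k/\log k$ disjoint open cubes of side $r$. Each has mass at most $\log k/(4N)$, so $\cM'$ misses it with probability at least $k^{-1/2}$. By negative correlation and Chebyshev's inequality, $\cM'$ misses one of them with probability at least $1/2$.

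Given such an $\cM'$, the buffer $\cM$ meets the central subcube of side $r_i$ of the first missed cube with probability at least $1-e^{-1/a}$. On this event $h(\cM\cap\mathcal Z_i,\cM'\cap\mathcal Z_i)\ge r/4$. Therefore $D_i\gtrsim\phi(r/4)^2\gtrsim\varepsilon_i^2(\log k)^{2\alpha/d}$. \hfill$\square$

\end{document}
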